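# Policy convergence in convergently non-stationary environments: Exact success probabilities and three-level hierarchies

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Non-stationarity; Lower bounds

## Abstract

Given enough samples, Q-learning finds the optimal values of the limit of any finite convergently non-stationary environment. We determine how far this guarantee extends from values to policies. Suppose there are $n$ states and $m$ actions, the rate of convergence is unknown, and the limit may have tied optimal actions. Then the largest probability with which a learner can be guaranteed to converge to an exactly optimal policy is $1/(1+n(H_m-1))$, where $H_m$ is the $m$-th harmonic number. The bound holds even if the learner is shown the current model and rewards only increase. Q-learning with a randomized read-out attains it. We also construct a three-level feudal hierarchy with $n$ top-level goals in which, if the lowest level is known only to converge, correct convergence of the top-level values can be guaranteed only with probability $2/(n+2)$. Finally, when $K$ fixed features represent the limiting optimal values, the best guarantee for policies that depends only on $K$ is $2/(2K+1)$.

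## 1. Introduction

A value-based reinforcement learning agent estimates the value of each action and derives a policy from its estimates. In a feudal hierarchy [7], several such agents are stacked, and the policy of each level determines the environment of the level above. Carvalho, Santos and Melo [3] analyze two-level hierarchies through *convergently non-stationary environments* (CNEs). They first show that a convergent low-level policy, however it is learned, makes the high-level environment convergent. They then show that Q-learning converges in any convergent environment.

However, the first step assumes that a *policy* converges, and the second concludes only that *values* converge. To add a third level, one would need to turn convergent values into a convergent optimal policy. Acting greedily does not suffice, since actions that are tied in the limit can exchange places forever. In a stationary environment, careful tie-breaking repairs this. We ask whether any method repairs it in a CNE.

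In this work, we show that none does, and we compute what can be achieved. Write $H_m=1+\frac12+\dots+\frac1m$.

1. Over all CNEs with $n$ states and $m\ge2$ actions, the best guaranteed probability of converging to an optimal policy is exactly
$$\frac{1}{1+n(H_m-1)}.$$
Moreover, a guarantee of $p$ forces a worst-case failure probability of at least $n(H_m-1)p$ on environments that stop changing and have a unique optimal policy.
2. Restricting the environment to a family of convergence rates either raises the best guarantee to one or leaves it unchanged.
3. The two-level theorem of [3] has no three-level counterpart over an arbitrary convergent low level, whatever algorithms the upper levels use.
4. If $K$ fixed features represent the limiting optimal values, then $n(H_m-1)$ can be replaced by $K-\frac12$, and by no smaller function of $K$.

The lower bounds concern exact optimality in classes of environments that allow ties in the limit and have no common rate of convergence. Section 4.4 explains why each of these conditions is needed.

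## 2. Background

**Notation.** The norm $\|\cdot\|$ is the largest absolute entry of a vector, table, policy or model, and $\operatorname{dist}$ is the corresponding distance to a set. Actions have a fixed order, to which "first" refers unless we specify another.

### 2.1. Markov decision processes

We fix a set $\mathcal X$ of $n$ states, a set $\mathcal A$ of $m\ge2$ actions and a discount factor $\gamma\in[0,1)$. A Markov decision process (MDP) $M=(P,r)$ consists of transition probabilities and mean rewards. Reward samples lie in $[-1,1]$. A policy, possibly stochastic, is optimal if and only if at each state $x$ it is supported on the maximizers of the optimal value function $q^*(x,\cdot)$.

### 2.2. Convergently non-stationary environments

A CNE is a deterministic sequence of MDPs $M_t\to M^*$. We use the following result.

**Convergence of values** ([3, Theorem 1]). *In a CNE, suppose that the learning rates of tabular Q-learning lie in $[0,1]$ and satisfy $\sum_t\alpha_t(x,a)=\infty$ and $\sum_t\alpha_t^2(x,a)<\infty$ for every pair $(x,a)$. Then its iterates $q_t$ converge with probability one to the optimal value function $q^*$ of $M^*$.*

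A *rate* is a positive nonincreasing sequence that tends to zero. For a nonempty family $\mathcal R$ of rates, $\mathcal E(\mathcal R)$ is the class of CNEs such that $\|M_t-M^*\|=O(\rho_t)$ for some $\rho\in\mathcal R$. An *envelope* of $\mathcal R$ is a rate $e$ such that $\rho_t=O(e_t)$ for every $\rho\in\mathcal R$. Implied constants need not be uniform.

For example, $1/\log(t+2)$ is an envelope of the polynomial rates. The family of all rates, which gives the class of all CNEs, has no envelope, because $\sqrt{e_t}$ is never $O(e_t)$.

### 2.3. Learners

A learner outputs a policy $\pi_t$ at each time, based on its observations and its own randomness.

**Definition 1.** A learner *settles* if $\pi_t$ converges to an optimal policy of $M^*$. A CNE is *easy* if $M_t$ is eventually constant and $M^*$ has a unique optimal policy.

In our positive results for CNEs, the learner receives at time $t$ one fresh sample from $M_t$ for each state-action pair. In our lower bounds, it is also shown $M_0,\dots,M_t$ and has unlimited memory and computation. The hard environments have deterministic rewards, so samples can be simulated from the models. We may therefore write
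$$\pi_t=L_t(\zeta,M_0,\dots,M_t),$$
where the seed $\zeta$ is uniform on $[0,1]$ and $L_t$ is measurable in $\zeta$. This also covers learners that follow a single trajectory.

## 3. Related work

Federgruen and Schweitzer [10] study value iteration in MDPs with converging parameters, including convergence rates and the recovery of optimal policies. Csáji and Monostori [6] bound the error of value-based learning under asymptotically bounded changes. These are positive results, as are those of [3]. Cheevaprawatdomrong et al. [4] show that a nonhomogeneous MDP with multiple optima may admit no algorithm that finds an optimal first decision from finite data. Our learners never have to stop, and may revise their policies indefinitely.

In hierarchical learning, Dietterich [9] proves convergence of MAXQ by induction over levels. He assumes that each exploration policy converges to a greedy policy with ordered tie-breaking. Our results show that this property cannot be secured from convergence of values alone. Manenti and Iannelli [13] analyze two coupled levels, and assume a unique maximizer in their greedy-limit condition. With stationary data, ties can be resolved by slowly shrinking thresholds, as in Cover [5], or by the sticky selection of Degenne and Koolen [8]. Part (b) of Theorem 1 is this standard argument.

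Our proofs borrow from three other areas. Lemma A.1 is a randomized, rate-constrained version of the locking sequences of Blum and Blum [2]. Counting the probability spent on abandoned answers comes from probabilistic finite identification, where the constant $2/3$ also appears [12, 1]. The harmonic adversary resembles the one for randomized paging [11], and our read-out is related to the isolation method of Valiant and Vazirani [14]. To our knowledge, the exact probabilities for CNEs, the dichotomy for rates and the three-level lower bound are new.

## 4. Converging dynamics

### 4.1. Example

Consider one state and two actions. Before seeing any data, the learner chooses uniformly among three rules: always play the first action, always play the second, or act greedily on $q_t$.

If the limit has a unique optimal action, the greedy rule and one constant rule settle. If the actions are tied in the limit, both constant rules settle. The learner therefore settles with probability at least $2/3$. Although it ignores its data two times out of three, we will see that no learner has a better guarantee.

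### 4.2. The exact trade-off

Let $\kappa=n(H_m-1)$.

**Theorem 1.** *Let $\mathcal R$ be a nonempty family of rates.*

*(a) Suppose that $\mathcal R$ has no envelope, and let $0\le p\le p'\le1$. There is a learner that settles with probability at least $p$ in every CNE of $\mathcal E(\mathcal R)$, and with probability at least $p'$ in every easy CNE, if and only if*
$$p'+\kappa p\le1. \tag{1}$$
*For any $b\in(0,1]$, condition (1) remains necessary if the guarantees are required only when transitions are fixed and uniform, and rewards are deterministic, nondecreasing in time and contained in $[0,b]$.*

*(b) If $\mathcal R$ has an envelope, some learner settles with probability one in every CNE of $\mathcal E(\mathcal R)$.*

Easy CNEs belong to every $\mathcal E(\mathcal R)$. Taking $p'=p$ and $p'=1$ gives the two ends of the trade-off.

**Corollary 1.** *The best probability of settling that can be guaranteed over all CNEs is $1/(1+\kappa)$. If a learner settles with probability one in every easy CNE, then for every $\delta>0$ there is a CNE in which it settles with probability less than $\delta$.*

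The optimal learner runs ordinary Q-learning and changes only how a policy is read from $q_t$. It draws the following independent quantities once, at the start:

- a weight $\lambda(x,a)$, uniform on $[1,2]$, for each pair;
- a uniformly random priority order on the actions of each state;
- a number $U$, uniform on $[0,1+\kappa]$.

**Harmonic read-out of a table $q$.**

1. Give each pair the score $\lambda(x,a)\big(\max_{a'}q(x,a')-q(x,a)\big)$. Set $c=1$ and $O(x)=\mathcal A$ for all $x$.
2. While $c<U$, take a pair of largest score among those with $a\in O(x)$ and $|O(x)|\ge2$, breaking ties by a fixed rule. Add $1/|O(x)|$ to $c$, and then delete $a$ from $O(x)$.
3. At each state $x$, output the action of highest priority in $O(x)$.

Performing all possible deletions would bring $c$ to $1+\kappa$, so the procedure is well defined.

**Proposition 1.** *Fix any table $q^*$. With probability at least $1/(1+\kappa)$, the harmonic read-out is constant on a neighborhood of $q^*$ and its output there is greedy for $q^*$.*

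**Proof sketch of Proposition 1 and Theorem 1(a).** Near $q^*$, the suboptimal actions are deleted first and in a stable order. The increments of $c$ are chosen so that the probability of stopping during this phase with an optimal output does not depend on $q^*$. Mixing the read-out with the greedy rule gives sufficiency in (1).

For necessity, start with all actions tied. A learner with guarantee $p$ can be driven to a history after which, on an event of probability almost $p$, it ignores small changes in the environment. We slightly disfavor the action it chooses most often on this event. If $k$ actions were tied at that state, an event of probability almost $p/k$ is now permanently wrong. The learner must still meet its guarantee, so we can repeat the argument. The losses are almost disjoint and add up to almost $\kappa p$. Full proofs are in Appendices A and B.1–B.2. □

### 4.3. Three-level feudal hierarchies

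The obstruction also affects the convergence of *values* once a hierarchy has three levels. Consider an underlying MDP with one state and primitive actions $(i,\omega')\in\{0,\dots,n\}\times\{0,1\}$.

The top level selects a goal $g\in\{1,\dots,n\}$. The middle level observes $g$ and selects goals $\omega\in\{0,1\}$. The low level observes $\omega$ and selects primitive actions. The action $(i,\omega')$ pays
$$\mathbf 1\{\omega'=\omega\}\ \text{ to the low level},\qquad \mathbf 1\{i=g\}\ \text{ to the middle level},\qquad \omega'\ \text{ to the top level}.$$

Following [3], episodes have geometric lengths. Each low-level or middle-level episode consists of an independent geometric number of decisions, with mean $\ell=1/(1-\gamma)$. The reward for a decision is the sum of that level's payments over the primitive steps it triggers. The top level has a discount factor $\gamma^h<1$.

During the $t$-th top-level decision, the low level follows a policy $\pi^l_t$. We require that every $\pi^l_t$ is optimal for the low level and that the sequence converges. A *scheme* is any randomized method of running the upper levels that outputs top-level estimates $q^h_t$. It knows the hierarchy and is shown $\pi^l_0,\dots,\pi^l_t$.

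A scheme *succeeds* if $q^h_t$ converges to the optimal top-level value function induced by the limiting low-level policy and some middle-level policy that is optimal for it. We do not require the scheme's own middle-level policy to converge.

**Theorem 2.** *Let $0\le p\le p'\le1$. In this hierarchy, consider the following two guarantees:*

- *success with probability at least $p$ for every convergent sequence of optimal low-level policies;*
- *success with probability at least $p'$ whenever, in addition, the sequence is eventually constant and its limit leaves the middle level a unique optimal policy.*

*A scheme with both guarantees exists if and only if $p'+np/2\le1$. In particular, the best overall guarantee is $2/(n+2)$.*

**Proof sketch.** By moving among its optimal policies, the low level can present any small convergent perturbation of the rewards to the middle level. The top-level values determine the middle-level policy, so a successful scheme yields a policy that settles. See Appendix B.3. □

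### 4.4. Discussion

Each of the three conditions in the introduction is needed. If the limit has a unique optimal policy, greedy Q-learning settles with probability one. If the rates have an envelope, Theorem 1(b) applies. If a fixed loss is acceptable, the softmax policy of $q_t$ at a fixed temperature $\tau$ converges to a policy that loses at most $\tau\log m/(1-\gamma)$.

Theorem 2 therefore limits guarantees that treat the low level as an arbitrary convergent learner. It does not rule out convergence when the designer controls every level. On the other hand, monotone improvement and an arbitrarily small total variation do not help, since the hard environments of Theorem 1 have both properties.

## 5. Linear features

The guarantee $1/(1+\kappa)$ vanishes as the problem grows. Fixed features prevent this. Given $\phi:\mathcal X\times\mathcal A\to\mathbb R^K$, call a CNE *$\phi$-linear* if the optimal values of its limit have the form $q^*(x,a)=\phi(x,a)^Tv+c(x)$ for some $v$ and $c$.

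**Theorem 3.** *Let $K\ge1$ and $0\le p\le p'\le1$. Say that $(p,p')$ is attainable for $\phi$ if some learner settles with probability at least $p$ in every $\phi$-linear CNE, and at least $p'$ in every easy $\phi$-linear CNE.*

*(a) If $p'+(K-\frac12)p\le1$, then $(p,p')$ is attainable for every $\phi$ of dimension $K$.*

*(b) For every $\delta>0$, there is a one-state problem with features $\phi$ of dimension $K$ for which every attainable pair satisfies $p'+(K-\frac12-\delta)p\le1$.*

*Hence the best guarantee that depends only on $K$ is $2/(2K+1)$.*

**Proof sketch.** Ties occur on finitely many hyperplanes in $\mathbb R^K$. The learner guesses the dimension of the intersection of those containing the limiting weights, and rounds its estimate accordingly. Two of the $K+1$ guesses overlap, which saves one half. For the lower bound, we use a polytope whose faces split repeatedly into many disjoint faces. Each step to a smaller face costs the learner almost $p$, except the last, from an edge to a vertex, which costs $p/2$. See Appendix B.4. □

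The read-out in part (a) uses only the convergence of the weights. It can therefore be attached to any convergent linear method, and then settles with the stated probability on a policy that is greedy for that method's deterministic limit.

## 6. Conclusion

In CNEs, optimal values can be learned with probability one. Convergence to an exactly optimal policy can be guaranteed only with probability $1/(1+n(H_m-1))$, and Q-learning with a suitable read-out already achieves this. As a consequence, almost-sure convergence over an arbitrary convergent low level holds for two-level hierarchies and fails for three. Guarantees for deeper hierarchies need a further ingredient, such as a known rate, unique optimal policies or a tolerance for suboptimality.

## Appendix A. A general lower bound

Let each $\theta\in\mathbb R^d$ specify a nonempty set of allowed actions at each state. Write $O(\theta)$ for the deterministic policies, and $F(\theta)$ for all policies, that use only allowed actions.

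A *prefix* is a finite sequence $s=(\theta_0,\dots,\theta_T)$ with $\theta_0=0$. Its variation is $V(s)=\sum_{t<T}\|\theta_{t+1}-\theta_t\|$. Every prefix counts as an extension of itself.

Fix $b>0$ and a nonempty family $\mathcal R$ with no envelope. An infinite path starting at $0$ is *admissible* if its total variation is less than $b$ and
$$\sum_{u\ge t}\|\theta_{u+1}-\theta_u\|=O(\rho_t)\quad\text{for some }\rho\in\mathcal R .$$

In this appendix, a learner assigns to each prefix $s$ a random policy $\pi(s)$, which is a measurable function of the seed $\zeta\in[0,1]$. Events are subsets of this common seed space. The learner *succeeds* on a path with limit $\theta$ if its outputs converge to an element of $F(\theta)$. We assume that it succeeds with probability at least $p>0$ on every admissible path.

**Lemma A.1 (Locking).** *Let $\sigma$ be a prefix ending at $\theta$, and let $\beta,\varepsilon>0$ with $V(\sigma)+\beta<b$. There are an extension $s$ of $\sigma$ ending at $\theta$ with $V(s)\le V(\sigma)+\beta$, a number $\beta'>0$ and an event $C$ such that:*

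1. *$\mathbb P(C)\ge p-2\varepsilon$, and $\operatorname{dist}(\pi(s),F(\theta))\le\varepsilon$ on $C$;*
2. *$\mathbb P\big(C\cap\{\|\pi(s')-\pi(s)\|>\varepsilon\}\big)\le\varepsilon$ for every extension $s'$ of $s$ with $V(s')\le V(s)+\beta'$.*

**Proof.** Call $s$ a *candidate* if it extends $\sigma$, ends at $\theta$ and has $V(s)\le V(\sigma)+\beta$. Put
$$B(s,s')=\{\operatorname{dist}(\pi(s),F(\theta))>\varepsilon\}\cup\{\|\pi(s')-\pi(s)\|>\varepsilon\}.$$
It suffices to find a candidate $s$, a number $\beta'>0$ and an event $G$ with $\mathbb P(G)\ge p-\varepsilon$, such that $\mathbb P(G\cap B(s,s'))\le\varepsilon$ for every $s'$ as in item 2. We can then take $C=G\setminus B(s,s)$. Suppose that no such triple exists.

*A tree of prefixes.* Let $G_1,G_2,\dots$ list the finite unions of rational intervals in $[0,1]$ of measure at least $p-\varepsilon$, each infinitely often. We construct times $T_0<T_1<\cdots$ and, for every binary word $w$ of length $i$, a candidate $s_w$ with last index $T_i$. The empty word receives $\sigma$.

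In round $i\ge1$, consider each word $w$ of length $i-1$, and let $k$ be one plus its number of ones. By our supposition, $s_w$ has an extension $s'_w$ with
$$V(s'_w)\le V(s_w)+\beta2^{-i-1},\qquad \mathbb P\big(G_k\cap B(s_w,s'_w)\big)>\varepsilon. \tag{2}$$
Choose $T_i$ larger than the last indices of these finitely many extensions. Obtain $s_{w1}$ from $s'_w$, and $s_{w0}$ from $s_w$, by appending copies of $\theta$ up to time $T_i$.

Returning to $\theta$ costs at most $\beta2^{-i-1}$. Thus a digit one in round $i$ adds variation at most $\beta2^{-i}$, and a digit zero adds none. All the new prefixes are therefore candidates.

*An admissible branch.* Suppose that every $\rho\in\mathcal R$ satisfied $\rho_{T_i}<2^{-i}$ for all large $i$. Then the rate equal to $2^{-i}$ on $[T_i,T_{i+1})$, and to $1$ before $T_0$, would be an envelope. Hence, for some $\rho\in\mathcal R$, the set
$$I=\{i\ge1:\rho_{T_i}\ge2^{-i}\}$$
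is infinite. Follow the branch whose ones are at the positions in $I$.

This path has variation at most $V(\sigma)+\beta<b$ and equals $\theta$ at every $T_i$, so it converges to $\theta$. For $t\ge T_0$, let $i$ be the least element of $I$ with $T_i>t$. The variation after time $t$ is at most
$$\beta2^{1-i}\le2\beta\rho_{T_i}\le2\beta\rho_t.$$
So the path is admissible.

*The contradiction.* Let $S$ be the event of success on this path, so that $\mathbb P(S)\ge p$. Choose a finite union $G$ of rational intervals with $\mathbb P(G\triangle S)<\varepsilon/2$. Then $G=G_k$ for infinitely many $k$.

Let $B_k$ be the event $B(s_w,s'_w)$ used at the $k$-th one of the branch. By (2), $\mathbb P(S\cap B_k)>\varepsilon/2$ for infinitely many $k$. Both prefixes that define $B_k$ lie on the path, and their lengths tend to infinity with $k$. Each seed in $S$ therefore belongs to only finitely many $B_k$. Dominated convergence gives $\mathbb P(S\cap B_k)\to0$, a contradiction. □

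A *descent* with weights $w_0,\dots,w_{L-1}\in(0,1]$ is a sequence of sets $\Theta_0,\dots,\Theta_L\subseteq\mathbb R^d$ with $0\in\Theta_0$ and the following property. For every $j<L$, every $\theta\in\Theta_j$ and every distribution $\nu$ on $O(\theta)$, there are points $\theta'\in\Theta_{j+1}$ arbitrarily close to $\theta$ such that
$$O(\theta')\subseteq O(\theta),\qquad \nu(O(\theta'))\le1-w_j. \tag{3}$$

**Lemma A.2.** *Given a descent and $\delta>0$, there is an eventually constant admissible path with limit in $\Theta_L$ on which the learner fails with probability at least $p\sum_jw_j-\delta$.*

**Proof.** Fix $0<\varepsilon<\min\{p/2,1/(2m)\}$. For a policy $\pi$, let $\hat\pi$ be the deterministic policy that selects the first most likely action at each state. That action has probability at least $1/m$, so
$$\hat\pi\notin O(\theta)\quad\Longrightarrow\quad\operatorname{dist}(\pi,F(\theta))\ge1/m>2\varepsilon. \tag{4}$$

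We construct prefixes $\sigma_j$ ending at points $\theta^j\in\Theta_j$, and numbers $b_j$ with $V(\sigma_j)<b_j\le b$. Start with $\sigma_0=(0)$ and $b_0=b$.

At stage $j<L$, apply Lemma A.1 to $\sigma_j$ with $0<\beta<b_j-V(\sigma_j)$. This gives $s_j$, $\beta'_j$ and $C_j$. Set
$$b_{j+1}=\min\{b_j,\,V(s_j)+\beta'_j\}>V(s_j).$$
By (4), $\hat\pi(s_j)\in O(\theta^j)$ on $C_j$. Let $\nu$ be its conditional distribution given $C_j$. Choose $\theta^{j+1}$ as in (3), so close to $\theta^j$ that appending it to $s_j$ gives a prefix $\sigma_{j+1}$ with $V(\sigma_{j+1})<b_{j+1}$. The event
$$D_j=C_j\cap\{\hat\pi(s_j)\notin O(\theta^{j+1})\}$$
has probability at least $w_j(p-2\varepsilon)$.

Continue $\sigma_L$ with the constant $\theta^L$. This path is admissible, and its variation is less than $V(s_j)+\beta'_j$ for every $j<L$.

Let $j<i\le L$. Since $O(\theta^i)\subseteq O(\theta^{j+1})$, (4) gives $\operatorname{dist}(\pi(s_j),F(\theta^i))>2\varepsilon$ on $D_j$. By item 2 of Lemma A.1, every prefix $s'$ of the path that extends $s_j$ satisfies
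$$\mathbb P\big(D_j\cap\{\operatorname{dist}(\pi(s'),F(\theta^i))\le\varepsilon\}\big)\le\varepsilon. \tag{5}$$

For $i<L$, taking $s'=s_i$ in (5) gives $\mathbb P(D_j\cap D_i)\le\varepsilon$. For $i=L$, letting $s'$ grow and using Fatou's lemma gives $\mathbb P(D_j\cap S)\le\varepsilon$, where $S$ is the event of success on the path. Therefore
$$\mathbb P(S^c)\ge\sum_j\mathbb P(D_j)-\binom L2\varepsilon-L\varepsilon\ge(p-2\varepsilon)\sum_jw_j-L^2\varepsilon .$$
Taking $\varepsilon$ small proves the claim. □

## Appendix B. Detailed proofs

All the necessity statements are trivial when $p=0$, so we assume $p>0$ when proving them.

### B.1. Proof of Proposition 1

Let $J$ be the number of pairs that are not greedy for $q^*$. With probability one, their scores at $q^*$ are positive and distinct. All other scores are zero. Condition on such weights $\lambda$.

Consider the full sequence of deletions, ignoring the stopping rule. Scores are continuous in $q$, and a non-greedy action is eligible for deletion as long as a greedy action remains at its state. So, for all $q$ near $q^*$, the first $J$ deletions remove exactly these $J$ pairs, in the same order.

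For $0\le j\le J$, let $O_j$ be the set of deterministic policies that remain after $j$ deletions, let $N_j=|O_j|$, and let $c_j$ be the value of the counter. Then $O_J$ is the set of deterministic greedy policies. Put $c_{-1}=0$. We have $c_0=1$ and
$$c_j-c_{j-1}=1-N_j/N_{j-1}\qquad(1\le j\le J).$$

If $c_{j-1}<U\le c_j$, the procedure stops after $j$ deletions, and its output is constant near $q^*$. The priority orders are independent of $\lambda$ and $U$, so this output is uniform on $O_j$. It is greedy with probability $N_J/N_j$. The required probability is thus at least
$$\frac1{1+\kappa}\sum_{j=0}^J(c_j-c_{j-1})\frac{N_J}{N_j}
=\frac{N_J}{1+\kappa}\left[\frac1{N_0}+\sum_{j=1}^J\Big(\frac1{N_j}-\frac1{N_{j-1}}\Big)\right]=\frac1{1+\kappa}.\qquad\square$$

### B.2. Proof of Theorem 1

*Sufficiency in (a).* Run Q-learning with $\alpha_t=1/(t+1)$, so that $q_t\to q^*$ with probability one. Conditions (1) and $p\le p'$ give $(1+\kappa)p\le1$. Decide at the start to use the harmonic read-out with probability $(1+\kappa)p$, and the greedy rule otherwise.

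By Proposition 1, this learner settles with probability at least $p$ in every CNE. When the optimal policy is unique, the greedy rule also settles, so the probability is at least
$$p+1-(1+\kappa)p=1-\kappa p\ge p'.$$

*Necessity in (a).* Take $\theta\in\mathbb R^{\mathcal X\times\mathcal A}$, and allow at state $x$ the maximizers of $\theta(x,\cdot)$. Use Appendix A with variation bound $b/2$. To an admissible path, associate the CNE with uniform transitions and deterministic rewards
$$r_t(x,a)=\theta_t(x,a)+V(\theta_0,\dots,\theta_t).$$
These rewards are nondecreasing in $t$, lie in $[0,b]$ and depend only on the current prefix. Their distance to the limit is at most twice the remaining variation, so the CNE belongs to $\mathcal E(\mathcal R)$.

Transitions do not depend on actions. Hence, if the path converges to $\theta$, the optimal policies of the limit are exactly $F(\theta)$. A learner for these CNEs is therefore a learner in the sense of Appendix A.

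Let $L=n(m-1)$. Starting from $(m,\dots,m)\in\mathbb N^n$, repeatedly decrease by one the first entry that exceeds one. Let $\Theta_j$ be the set of tables whose numbers of maximizers, state by state, form the vector obtained after $j$ steps.

Suppose that the next step decreases the entry of state $x$ from $k$ to $k-1$. Given $\theta\in\Theta_j$ and $\nu$, some maximizer at $x$ is selected with $\nu$-probability at least $1/k$. Lowering its entry of $\theta$ by any positive amount gives a point of $\Theta_{j+1}$ that satisfies (3) with $w_j=1/k$. This is a descent of total weight $n\sum_{k=2}^m1/k=\kappa$.

Eventually constant paths with limit in $\Theta_L$ give easy CNEs. Lemma A.2 thus yields $1-p'\ge\kappa p-\delta$ for every $\delta>0$.

*Part (b).* Let $e$ be an envelope, and put
$$d_t=t^{-1/3}+\frac1t\sum_{u<t}e_u,$$
which tends to zero. Let $\hat M_t$ be the empirical MDP built from the samples before time $t$, and let $\hat q_t$ be its optimal value function. Hoeffding's inequality and the Borel–Cantelli lemma give $\|\hat M_t-M^*\|=O(d_t)$ with probability one. The Bellman operators of the two models then differ at $q^*$ by $O(d_t)$, so contraction gives $\|\hat q_t-q^*\|=O(d_t)$.

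At each state, output the first action whose $\hat q_t$-value is within $\sqrt{d_t}$ of the maximum. Eventually, exactly the optimal actions pass this test. The output is then constant and optimal. □

### B.3. Proof of Theorem 2

A low-level policy is optimal exactly when it always selects $\omega'=\omega$. Under such a policy $\pi^l$, the middle-level goal $\omega$ has mean reward $\ell\,\pi^l((g,\omega)\mid\omega)$ in state $g$. This state does not change during a middle-level episode. A middle-level policy is therefore optimal exactly when, for each $g$, it is supported on the maximizers of this reward.

Under a middle-level policy $\pi$, the top-level goal $g$ has mean reward $\ell^2\pi(1\mid g)$. The top-level MDP has one state, so its optimal value function $q^h$ is determined by
$$q^h(g)-\gamma^h\max_{g'}q^h(g')=\ell^2\pi(1\mid g). \tag{6}$$

*Necessity.* Use Appendix A with all rates, variation bound $1/2$, and the descent of Appendix B.2 for $m=2$. Its total weight is $n/2$. Given an admissible path, set
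$$\pi^l_t((g,\omega)\mid\omega)=\frac{1/2+\theta_t(g,\omega)}n\qquad(1\le g\le n),$$
and give the remaining probability to $(0,\omega)$. These are optimal low-level policies, and they converge. If $\theta_t\to\theta$, the optimal middle-level policies in the limit are $F(\theta)$.

From the estimates of a scheme, define $\pi_t(1\mid g)$ by clipping
$$\ell^{-2}\Big(q^h_t(g)-\gamma^h\max_{g'}q^h_t(g')\Big)$$
to $[0,1]$. This is a function of the prefix and of a seed that generates all the randomness of the interaction. By (6), whenever the scheme succeeds, $\pi_t$ converges to an element of $F(\theta)$. Lemma A.2 gives $1-p'\ge np/2$.

*Sufficiency.* Apply the mixture of the harmonic and greedy rules from Appendix B.2 to the convergent table $\pi^l_t((g,\omega)\mid\omega)$. Output the solution of (6) for the resulting middle-level policy. □

### B.4. Proof of Theorem 3

*Part (a).* Run tabular Q-learning, and let $(v_t,c_t)$ be the minimum-norm least-squares fit of $\phi(x,a)^Tv+c(x)$ to $q_t$. This fit is linear in $q_t$. Hence $v_t$ converges to a deterministic vector $v^*$, and the greedy policies for $\phi^Tv^*$ are the optimal policies.

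By the mixing argument of Appendix B.2, it suffices to construct a random read-out that, with probability at least $1/(K+\frac12)$, is constant near $v^*$ and greedy for $v^*$.

Consider the distinct hyperplanes through the origin that are orthogonal to nonzero differences $\phi(x,a)-\phi(x,a')$. If there are none, every policy is optimal. Otherwise, choose one normal $y$ for each. The *sign vector* of $v$ lists the values $\operatorname{sign}(y^Tv)\in\{-1,0,1\}$, and it determines the greedy actions for $v$.

Assign to each sign vector that occurs the policy that selects the first greedy action at each state. Assign an arbitrary fixed policy to all other sign vectors. A *flat* is an intersection of some of the hyperplanes, the empty intersection being $\mathbb R^K$.

Draw the following independently: a fair sign $z\in\{-1,1\}$; weights $\lambda_y$ uniform on $[1,2]$; and $D\in\{0,\dots,K\}$ with probabilities proportional to $(1,\dots,1,\frac12)$. On input $v$, output the policy assigned to the following sign vector, breaking ties by fixed rules.

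- If $D\le K-2$, use the sign vector of the orthogonal projection of $v$ onto the flat of dimension $D$ that is nearest in Euclidean distance. If there is no such flat, use any fixed sign vector.
- If $D=K-1$, select the normal $y$ that minimizes $\lambda_y|y^Tv|$. Use the sign vector of $v$ with its $y$-entry replaced by $z$.
- If $D=K$, use the sign vector of $v$.

Let $E$ be the intersection of all the hyperplanes that contain $v^*$. There are three cases.

Suppose that $\dim E\le K-2$. Every flat containing $v^*$ contains $E$, so $E$ is the only flat of its dimension that contains $v^*$. For $v$ near $v^*$, it is the nearest one, and the projection of $v$ onto it has the sign vector of $v^*$. The read-out succeeds when $D=\dim E$.

Suppose that $\dim E=K-1$. Exactly one hyperplane contains $v^*$. When $D=K-1$, its normal $y$ is selected for all $v$ near $v^*$. The resulting sign vector is that of $v^*+\varepsilon zy$ for all small $\varepsilon>0$. The output is greedy for these vectors and, by continuity, for $v^*$.

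Suppose that $\dim E=K$. The read-out succeeds when $D=K$. When $D=K-1$, the selected normal is constant near $v^*$ with probability one, and $z$ equals its true sign with probability $\frac12$.

In each case, the successful outcomes have weight at least $1$ out of a total of $K+\frac12$.

*Part (b).* Fix $N\ge2$. We construct finite sets $A_k\subset\mathbb R^k$. Let $A_0$ be a point and $A_1=\{-1,1\}$.

For $k\ge2$, choose distinct Euclidean unit vectors $u_1,\dots,u_N\in\mathbb R^k$. For each $i$, use an injective affine map to place a copy of $A_{k-1}$ in the hyperplane $\{a:u_i^Ta=1\}$. Place it so close to $u_i$ that its points satisfy $u_j^Ta<1$ for all $j\ne i$. Let $A_k$ be the union of the copies. They are disjoint, and the $i$-th is exactly the set of maximizers of $u_i^Ta$ on $A_k$.

Take one state, the action set $A_K$ and the features $\phi(a)=a$. Let $O(\theta)$ be the set of maximizers of $\theta^Ta$. Let $\Theta_j$, for $0\le j\le K$, consist of the $\theta$ for which $O(\theta)$ is the image of $A_{K-j}$ under an injective affine map $\mathbb R^{K-j}\to\mathbb R^K$. Then $0\in\Theta_0$.

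For $\theta\in\Theta_j$, the set $O(\theta)$ splits into $N$ disjoint copies of $A_{K-j-1}$ if $j<K-1$, and into two points if $j=K-1$. Each part is the set of maximizers on $O(\theta)$ of some linear function $u^Ta$. It therefore equals $O(\theta+\varepsilon u)$ for all small $\varepsilon>0$. Choosing the part of least $\nu$-probability gives a descent of total weight
$$(K-1)\Big(1-\frac1N\Big)+\frac12 .$$

Use Appendix A with all rates, and associate to a path the deterministic rewards $r_t(a)=\theta_t^Ta$. They lie in $[-1,1]$ if the variation bound is small enough. With one state, $q^*$ differs from the limiting reward by a constant, so these CNEs are $\phi$-linear. Eventually constant paths with limit in $\Theta_K$ give easy CNEs. Lemma A.2, with $N$ large, completes the proof. □
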